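# DIMENSION-FREE ACCELERATION FOR CONCAVE FUNCTIONS THAT ARE CONVEX IN LOGARITHMIC COORDINATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Humes [12] studied the minimization of a concave function by successive linearization, and observed that his main example becomes convex after a change of variables. We determine how many linearizations are needed when both structures are present.

Let $f$ be concave and differentiable on the positive orthant, and let $F(u)=f(e^u)$ be convex with $\|\nabla F\|_1\le 1$. Let the feasible set be compact and convex in $u$, with sup-norm diameter at most $D$, where $D\ge2$. We show that
$$O\big(D/\sqrt{\varepsilon}+D\log^2D\big)$$
linearizations, each followed by a convex quadratic subproblem over the feasible set, give accuracy $\varepsilon$ in every dimension. For $\varepsilon\le D/8$, deterministic methods cannot improve this dimension-free bound by more than logarithms of $D$. For $\varepsilon\le\log^{-4}D$ they cannot improve it by more than a constant. Plain successive linearization may need order $D^2/\varepsilon$ steps. Without concavity, the same is true of any method for smooth convex functions on a high-dimensional cube, up to a logarithm [11].

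The upper bound extends to other coordinatewise changes of variables and to a class of matrix problems. We apply it to capacity assignment, to the scaling of log-concave polynomials, and to a matrix version of Sherman's bound for box-simplex games [18].

## 1. Introduction

The problem (MP) considered here is:

"Given a concave function $f$, a change of variables $x_i=\psi_i(u_i)$ for which $F(u)=f(\psi(u))$ is convex, a compact convex set $U$ and a continuous convex function $h$ on $U$, find $u\in U$ such that
$$P(u)-\min_U P\le\varepsilon,\qquad\text{where } P=F+h."$$

The set $U$ and the function $h$ are known. The function $f$ is available only through *linearizations*, that is, evaluations of its value and gradient. We count linearizations. As in [12], convex subproblems over the feasible set are assumed to be solved exactly.

Humes's method minimizes the latest tangent plane of $f$ over the feasible set, in the variables $x$. Under compactness and multiplier assumptions, he proved that its limit points are Kuhn–Tucker points. In his capacity assignment example they are global minima, under a condition that amounts to convexity of the cost in the delays. He argued that concavity supplies something that the convex theory does not, but gave no rates.

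Our principal case is the class
$$\mathcal F_n=\{F(u)=f(e^u):\ f \text{ concave and differentiable on } \mathbf R^n_{++},\ F \text{ convex on }\mathbf R^n,\ \|\nabla F\|_1\le1\}.$$
It contains the objectives of matrix scaling and of many related problems (section 4). For successive linearization under geodesic convexity, errors of order $1/k$ after $k$ steps were obtained by Weber and Sra [20].

Members of $\mathcal F_n$ are smooth with respect to the sup norm, but that alone does not allow acceleration. Guzmán and Nemirovski [11] proved that the best error for sup-norm smooth convex functions on a high-dimensional cube is of order $D^2/k$, up to a logarithm. Smoothness relative to the entropy does not allow acceleration either [1]. Euclidean acceleration [17] gives $nD^2/k^2$.

Sherman [18] circumvented this obstacle for bilinear games between a box and a simplex; see also [19], [13] and [14]. Those methods work with an explicit linear map inside the objective. We show that concavity in $x$ is enough to obtain the order $D^2/k^2$, once $k$ exceeds a multiple of $D\log^2D$. We know of no earlier dimension-free accelerated bound for $\mathcal F_n$.

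It costs nothing to treat vectors and matrices together. The variable $u$ lies either in $\mathbf R^n$, identified with the diagonal matrices, or in the space of Hermitian $n\times n$ matrices. We write $\langle a,b\rangle=\operatorname{tr}(ab)$, and use $\|\cdot\|_2$ for the Frobenius norm, $\|\cdot\|_\infty$ for the spectral norm and $\succeq$ for the semidefinite order. For vectors, products and square roots are thus taken coordinatewise. Logarithms are natural.

**Definition 1.1)** Let $F$ be differentiable near $U$, with gradient $g$. The *root condition* (RC) holds on $U$ with constant $L$ if $g\succeq0$ on $U$ and, for all $u,v\in U$,
$$B(u,v):=F(u)-F(v)-\langle g(v),u-v\rangle\ \ge\ \frac1L\,\big\|\sqrt{g(u)}-\sqrt{g(v)}\big\|_2^2 .\qquad ■$$

Concavity will be used only through the next lemma.

**Lemma 1.2)** Let $I$ be a product of open intervals $I_i$, let $\psi_i\in C^2(I_i)$ with $\psi_i'>0$, and let $U\subset I$. Suppose that $f$ is concave, nondecreasing and differentiable on $\psi(I)$, and that $F=f\circ\psi$ is convex on $I$. Then (RC) holds on $U$:

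(i) with $L=1$, if $\psi_i(u_i)=e^{u_i}$ and $I=\mathbf R^n$; here monotonicity of $f$ is automatic;

(ii) with $L=1$, if $\psi_i(u_i)=-1/u_i$, $I=(-\infty,0)^n$ and $U\subset(-\infty,-1]^n$;

(iii) with $L=4\Lambda$, if $\Lambda>0$, $\psi_i''\le\Lambda\psi_i'$ for all $i$, and $U+[-\frac1{2\Lambda},\frac1{2\Lambda}]^n\subset I$.

**Proof:** Put $a=g(v)$ and $b=g(u)$. Bound $F(u+\delta)$ from below by the tangent plane of $F$ at $v$, and from above by the tangent plane of $f$ at $\psi(u)$. Comparing the two bounds gives, whenever $u+\delta\in I$,
$$B(u,v)\ \ge\ \sum_i\Big[a_i\delta_i-b_i\,\frac{\psi_i(u_i+\delta_i)-\psi_i(u_i)}{\psi_i'(u_i)}\Big].\tag{1}$$
We also use, for $a_i,b_i\ge0$, the identity
$$\sup_{\rho>0}\,\big[a_i(1-1/\rho)-b_i(\rho-1)\big]=(\sqrt{a_i}-\sqrt{b_i})^2.\tag{2}$$

(i) Taking $v=u$ in (1) and varying one coordinate gives $b_i(e^{\delta_i}-1-\delta_i)\ge0$, so $g\ge0$. Now take $\delta_i=\log\rho_i\ge1-1/\rho_i$ and apply (2).

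(ii) Take $u_i+\delta_i=u_i/\rho_i$. The $i$-th term of (1) is $|u_i|$ times the bracket in (2), and $|u_i|\ge1$.

(iii) Integrating $(\log\psi_i')'\le\Lambda$ shows that the quotient in (1) is at most $(e^{\Lambda\delta_i}-1)/\Lambda$. For $\Lambda|\delta_i|\le1$, this is at most $\delta_i+\Lambda\delta_i^2$. Take $\delta_i=(a_i-b_i)/(2\Lambda(a_i+b_i))$, or $\delta_i=0$ if $a_i=b_i=0$. The $i$-th term is then at least
$$\frac{(a_i-b_i)^2}{4\Lambda(a_i+b_i)}\ \ge\ \frac{(\sqrt{a_i}-\sqrt{b_i})^2}{4\Lambda}.\qquad ■$$

## 2. The accelerated method

Throughout this section, (RC) holds with $L=1$, and $\|u-v\|_\infty\le D$ for all $u,v\in U$, where $D\ge2$. A general $L$ is reduced to this case by taking $Lu$ as the variable. This multiplies the diameter by $L$ and divides the gradient by $L$.

The idea is as follows. A twice differentiable member of $\mathcal F_n$ satisfies $\nabla^2F\preceq\operatorname{diag}(\nabla F)$. At each point, therefore, $F$ is smooth in a weighted Euclidean norm in which $U$ has diameter at most $D$. The difficulty is that the weights move, and a norm that dominates all of them may have total weight $n$.

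We build a norm that dominates only the gradients actually met. Its total weight is controlled by the increments of $\sqrt g$ over dyadic intervals of time. Each iterate is also pulled toward an earlier one, at the start of the corresponding interval. By (RC), this pull gains a multiple of the same squared increment, and so pays for the growth of the norm.

For $k\ge1$, let $k'$ be obtained from $k$ by replacing its last binary digit 1 by 0. Thus $6'=4$, $7'=6$ and $8'=0$.

**Method 2.1)** *(One round, of length $N=2^\ell$, $\ell\ge1$.)* Put
$$\alpha=\frac N{4\ell},\qquad n_k=\#\{j\le N:\ j'<k\le j\},\qquad \beta_k=N+k-1-\alpha n_k .$$
Write $g_k=g(u_k)$, $s_k=\sqrt{g_k}$ and $r_k=s_k-s_{k'}$. Given $u_0\in U$, set $z_0=u_0$ and $g_{-1}=g_0$. For $k=1,\dots,N$:

(i) form
$$M_k=\frac8N\Big(g_0+\ell\sum_{j=1}^{k-1}r_j^2\Big);$$

(ii) choose
$$z_k\in\arg\min_{z\in U}\ \big\{\langle 2g_{k-1}-g_{k-2},z\rangle+h(z)+\langle M_k,(z-z_{k-1})^2\rangle\big\};$$

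(iii) set
$$u_k=\frac{z_k+\beta_ku_{k-1}+\alpha u_{k'}}{1+\beta_k+\alpha}.$$

Return $u_N$. ■

A round uses $N$ linearizations, at $u_0,\dots,u_{N-1}$. Apart from the latest quantities, it needs only those with indices $k',k'',\dots,0$, so it stores $O(\log N)$ points. If $U$ is a box and $h$ is separable, step (ii) splits into one-dimensional problems.

Several ingredients are borrowed. Gradient extrapolation with evaluation at averaged points is from [15] and [7]. Increasing adaptive norms are from [8], and from [10] for matrices. A pull toward one stored point is used in [2] to control variance. The dyadic decomposition is that of the Rademacher–Menshov inequality.

Write $Q_k(w)=\langle M_k,w^2\rangle$. These are nonnegative quadratic forms, and $Q_k\le Q_{k+1}$.

**Fact 2.2)** For $1\le k\le N$ we have $\beta_k\ge N/2$, $u_k\in U$ and $M_k\succeq\frac4Ng_{k-1}$.

**Proof:** The intervals $(j',j]$ are distinct dyadic intervals, with lengths among $1,2,4,\dots,N$. Those of equal length are disjoint. Hence $n_k\le\ell+1\le2\ell$ and $\beta_k\ge N/2$. In particular, (iii) is a convex combination.

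Following the chain $k-1,(k-1)',\dots,0$ expresses $s_{k-1}-s_0$ as a sum of at most $\ell$ terms $r_j$, with distinct indices $j\le k-1$. For Hermitian matrices,
$$p\sum_{i=1}^pa_i^2-\Big(\sum_{i=1}^pa_i\Big)^2=\sum_{i<j}(a_i-a_j)^2\succeq0 .$$
Using this twice,
$$g_{k-1}\preceq2s_0^2+2(s_{k-1}-s_0)^2\preceq2g_0+2\ell\sum_{j=1}^{k-1}r_j^2=\frac N4M_k.\qquad ■$$

**Lemma 2.3)** If $N\ge6\ell D$, then for every $v\in U$,
$$P(u_N)-P(v)\ \le\ \frac12\big(P(u_0)-P(v)\big)+\frac4{N^2}\big\langle g_0,(u_0-v)^2\big\rangle .$$

**Proof:** Put $\gamma_k=P(u_k)-P(v)$ and $d_k=s_k-s_{k-1}$. We estimate from both sides the sum
$$S=\sum_{k=1}^N\big[\langle g_k,z_k-v\rangle+h(z_k)-h(v)\big].$$

*(a) Lower estimate.* By step (iii),
$$z_k-v=(u_k-v)+\beta_k(u_k-u_{k-1})+\alpha(u_k-u_{k'}).$$
By (RC), for every $y\in U$,
$$\langle g_k,u_k-y\rangle\ge F(u_k)-F(y)+\|s_k-\sqrt{g(y)}\|_2^2 .$$
By convexity of $h$,
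$$h(z_k)\ge h(u_k)+\beta_k\big(h(u_k)-h(u_{k-1})\big)+\alpha\big(h(u_k)-h(u_{k'})\big).$$
So the $k$-th term of $S$ is at least
$$\gamma_k+\beta_k(\gamma_k-\gamma_{k-1})+\alpha(\gamma_k-\gamma_{k'})+\beta_k\|d_k\|_2^2+\alpha\|r_k\|_2^2 .$$

Expanding each $\gamma_k-\gamma_{k'}$ into consecutive differences gives
$$\sum_k(\gamma_k-\gamma_{k'})=\sum_kn_k(\gamma_k-\gamma_{k-1}).$$
Since $\beta_k+\alpha n_k=N+k-1$, the terms in $\gamma$ add up to $\sum_k[(N+k)\gamma_k-(N+k-1)\gamma_{k-1}]$, which telescopes. Therefore
$$S\ \ge\ 2N\gamma_N-N\gamma_0+\frac N2\sum_{k=1}^N\|d_k\|_2^2+\alpha\sum_{k=1}^N\|r_k\|_2^2 .\tag{3}$$

*(b) Upper estimate.* The optimality condition in step (ii) gives
$$\langle2g_{k-1}-g_{k-2},z_k-v\rangle+h(z_k)-h(v)\le Q_k(v-z_{k-1})-Q_k(v-z_k)-Q_k(z_k-z_{k-1}).\tag{4}$$
Let $w_k=z_k-z_{k+1}$ for $k<N$, and $w_N=z_N-v$. For $k<N$,
$$(Q_{k+1}-Q_k)(v-z_k)=\frac{8\ell}N\langle r_k^2,(v-z_k)^2\rangle\le\frac{8\ell D^2}N\|r_k\|_2^2 .$$
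Using also $Q_{k+1}\ge Q_k\ge0$, the right sides of (4) add up to at most
$$Q_1(v-u_0)+\frac{8\ell D^2}N\sum_{k=1}^N\|r_k\|_2^2-\sum_{k=1}^NQ_k(w_k).\tag{5}$$

Put $y_k=g_k-g_{k-1}$, so that $y_0=0$. The sum $S$ equals the sum of the left sides of (4) plus
$$\sum_{k=1}^N\langle y_k-y_{k-1},z_k-v\rangle=\sum_{k=1}^N\langle y_k,w_k\rangle .$$
Now $y_k=s_{k-1}d_k+d_ks_{k-1}+d_k^2$ and $\|w_k\|_\infty\le D$. Hence
$$\begin{aligned}\langle y_k,w_k\rangle&\le2\|d_k\|_2\,\|s_{k-1}w_k\|_2+D\|d_k\|_2^2\\&\le\Big(\frac N4+D\Big)\|d_k\|_2^2+\frac4N\langle g_{k-1},w_k^2\rangle\ \le\ \frac N2\|d_k\|_2^2+Q_k(w_k),\end{aligned}$$
by Fact 2.2 and $D\le N/4$. Adding this to (5),
$$S\ \le\ \frac8N\langle g_0,(u_0-v)^2\rangle+\frac N2\sum_{k=1}^N\|d_k\|_2^2+\frac{8\ell D^2}N\sum_{k=1}^N\|r_k\|_2^2 .\tag{6}$$

Since $N^2\ge32\ell^2D^2$, we have $8\ell D^2/N\le\alpha$. Comparing (3) with (6) and dividing by $2N$ proves the lemma. ■

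**Theorem 2.4)** Suppose that (RC) holds with $L=1$ on a compact convex set $U$ of $\|\cdot\|_\infty$-diameter at most $D$, where $D\ge2$. Let $u^*$ minimize $P$ on $U$, and let a point of $U$ with error at most $\Delta$ be given.

(a) If $G>0$ and $\operatorname{tr}g(u^*)\le G$, then successive rounds of Method 2.1 reach error $\varepsilon$ within
$$68\,D\sqrt{G/\varepsilon}+O\big(D\log D\cdot\log(D+\Delta/G)\big)$$
linearizations. The lengths of the rounds depend only on $D$, $\Delta/G$ and $\varepsilon/G$.

(b) If $\langle g(u^*),(u-u^*)^2\rangle\le\kappa\,(P(u)-P(u^*))$ for all $u\in U$, then
$$O\big((D\log D+\sqrt\kappa\,)\log(2+\Delta/\varepsilon)\big)$$
linearizations suffice.

The implied constants are absolute.

**Proof:** Let $N_0$ be the least power $2^\ell$, $\ell\ge1$, with $2^\ell\ge6\ell D$. Then $N_0=O(D\log D)$, and all larger powers of two satisfy the same condition. As $D\ge2$, the condition forces $\ell\ge7$, so $N_0\ge42D$.

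Take $v=u^*$ in Lemma 2.3, and put $g^*=g(u^*)$. Optimality of $u^*$ gives $\langle g^*,u_0-u^*\rangle+h(u_0)-h(u^*)\ge0$. Hence
$$\gamma_0\ge B(u_0,u^*)\ge\|s_0-\sqrt{g^*}\|_2^2 .$$
With $w=u_0-u^*$, it follows that
$$\langle g_0,w^2\rangle=\|s_0w\|_2^2\le2\langle g^*,w^2\rangle+2D^2\gamma_0 .$$
Every round of length $N\ge N_0$ therefore satisfies
$$\gamma_N\le0.51\,\gamma_0+\frac8{N^2}\langle g^*,(u_0-u^*)^2\rangle .\tag{7}$$

(a) The last term of (7) is at most $8D^2G/N^2$. First run $J$ rounds of length $N_0$, where $J\ge0$ is least with $0.51^J\Delta\le D^2G/N_0^2$. Then $J=O(\log(D+\Delta/G))$, and the error is at most
$$(1+8/0.49)\,D^2G/N_0^2\le32D^2G/N_0^2 .$$

Next run three rounds of each length $2N_0,4N_0,\dots$. After those of length $N$ the error is at most $32D^2G/N^2$. This follows by induction, because
$$128\,(0.51)^3+8\,(1+0.51+0.51^2)<32 .$$
Stop as soon as this bound is at most $\varepsilon$. If the last length $N$ exceeds $N_0$, then $N<2D\sqrt{32G/\varepsilon}$. The second stage thus uses at most $6N\le68D\sqrt{G/\varepsilon}$ linearizations.

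(b) Use rounds whose length is the least power of two that is at least $\max\{N_0,6\sqrt\kappa\}$. By (7), each multiplies the error by at most $0.51+8/36<3/4$. ■

**Corollary 2.5)** Let $F\in\mathcal F_n$, and let $U\subset\mathbf R^n$ be compact and convex, of sup-norm diameter at most $D$, where $D\ge2$. Then $F$ can be minimized on $U$ to accuracy $\varepsilon$ with $O(D/\sqrt\varepsilon+D\log^2D)$ linearizations.

**Proof:** Apply Lemma 1.2(i) and Theorem 2.4(a), with $h=0$, $G=1$ and $\Delta=D$. ■

## 3. Lower bounds

Both terms of Corollary 2.5 are needed, the second up to logarithms. In this section $D\ge2$, $0<\varepsilon\le D/8$, and
$$\lambda=\frac{4\varepsilon}D\le\frac12,\qquad U_n=\Big\{u\in[-D/2,D/2]^n:\ \sum_iu_i\ge0\Big\}.$$
The image of $U_n$ under $x=e^u$ is convex too, so these are concave programs over convex sets, as in [12]. The next proof adapts the resisting oracle and local smoothing of [11], with a smoothing chosen to preserve concavity in $x$.

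**Theorem 3.1)** Let $n=2T$. Suppose that a deterministic method uses at most $T-1$ linearizations, anywhere in $\mathbf R^n$, and returns a point of $U_n$ with error at most $\varepsilon$ for every $F\in\mathcal F_n$. Then
$$T\ \ge\ \max\Big\{\frac D{8\sqrt\varepsilon},\ \frac D{4\log(1+D)}\Big\}.$$

**Proof:** Put $\delta=\log(1+2\lambda n)$. For distinct indices $i_1,\dots,i_k$, define
$$\Gamma_k(w)=\frac{1-\lambda}n\sum_iw_i+\lambda\max_{j\le k}\,(w_{i_j}-j\delta),$$
$$F_k(u)=\min_w\Big[\Gamma_k(w)+\frac1n\sum_ie^{u_i-w_i}\Big]-1 .$$

*(a) Each $F_k$ is in $\mathcal F_n$.* The bracket is coercive and strictly convex in $w$, so it has a unique minimizer. It is jointly convex in $(u,w)$, so $F_k$ is convex. It is affine in $x=e^u$, so $F_k$ is concave in $x$.

At each $u$, the convex function $F_k$ is touched from above by the smooth function obtained by fixing the minimizer $w$. It is therefore differentiable, with $g_i=e^{u_i-w_i}/n$. Optimality of $w$ says that $g\in\partial\Gamma_k(w)$. Consequently
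$$\sum_ig_i=1,\qquad F_k(u)=\Gamma_k(w),\qquad1-\lambda\le e^{u_i-w_i}\le1-\lambda+\lambda n .$$
In particular, the numbers $u_i-w_i$ lie in an interval that contains $0$ and has length at most $\delta$.

*(b) The answers.* We may assume that exactly $T-1$ queries $u^1,\dots,u^{T-1}$ are made. Call the output $u^T$. Given $u^k$, choose $i_k$ to maximize $u_i^k$ among the unused indices, and answer according to $F_k$.

Let $w$ be the minimizer defining $F_k(u^k)$. For $j>k$,
$$w_{i_j}-w_{i_k}\le u^k_{i_j}-u^k_{i_k}+\delta\le\delta ,$$
so $\Gamma_T(w)=\Gamma_k(w)$. Since $\Gamma_T\ge\Gamma_k$ everywhere, $w$ is also the minimizer defining $F_T(u^k)$. Thus all values and gradients returned are those of $F=F_T$.

*(c) The error.* Let $w$ be the minimizer at $u^T\in U_n$. From $\sum_ig_i=1$ and Jensen's inequality, $\sum_iw_i\ge\sum_iu_i^T\ge0$. The largest coordinate of $u^T$ is nonnegative, and it is attained at one of $i_1,\dots,i_T$. Hence
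$$F(u^T)=\Gamma_T(w)\ge-\lambda(T+1)\delta .$$
Let $v\in U_n$ equal $-D/2$ at $i_1,\dots,i_T$ and $D/2$ elsewhere. Then $F(v)\le\Gamma_T(v)=-\lambda(D/2+\delta)$. Therefore $\varepsilon\ge\lambda(D/2-T\delta)$, which is equivalent to
$$T\log(1+16\varepsilon T/D)\ge D/4 .$$

The first bound follows from $\log(1+t)\le t$. The last display also gives $T\log(1+2T)\ge D/4$. This implies the second bound if $2T\le D$, and otherwise the second bound is immediate. ■

**Fact 3.2)** For some $F\in\mathcal F_2$, Humes's method on $U_2$, started at $u=0$, needs at least $D^2/(32\varepsilon)$ steps to reach error $\varepsilon$.

**Proof:** Take $F(u)=\frac{1+\lambda}2u_1+\frac{1-\lambda}2u_2$. The tangent planes of $f$ are increasing, so all iterates satisfy $u_1+u_2=0$. A step changes $u_1$ by the feasible amount $t$ that minimizes $(1+\lambda)e^t+(1-\lambda)e^{-t}$. Hence $|t|\le\operatorname{artanh}\lambda\le2\lambda$.

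The error is $\lambda(u_1+D/2)$, which exceeds $\varepsilon$ until $u_1\le-D/4$. This takes at least $D/(8\lambda)=D^2/(32\varepsilon)$ steps. ■

## 4. Three examples

**Capacity assignment.** In the model of [12] with M/M/1 delays, channel $i$ carries a flow $\bar f_i>0$. It has capacity $c_i=\bar f_i+x_i$ and delay $t_i=\bar f_i/x_i$. We allow a nonseparable cost and arbitrary convex constraints on the delays.

**Corollary 4.1)** Let the cost $C(x)>0$ be concave and differentiable on $\mathbf R^n_{++}$, and convex as a function of $t\in\mathbf R^n_{++}$. Let the admissible delays form a compact convex subset of a box $\tau_i\le t_i\le K\tau_i$, where $\tau_i>0$ and $K\ge2$. Then an assignment within a factor $1+\varepsilon$ of the minimum cost $C^*$ can be found with $O(K/\sqrt\varepsilon+K\log^2K)$ linearizations, whatever the number of channels.

**Proof:** A positive concave function on the orthant is nondecreasing, and satisfies $\langle\nabla C(x),x\rangle\le C(x)$ and $C(Kx)\le KC(x)$. Put $u_i=-t_i/\tau_i$. After rescaling each $x_i$, Lemma 1.2(ii) applies, with $D=K$. Moreover,
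$$\sum_ig_i\le\sum_i|u_i|g_i=\langle\nabla C(x),x\rangle\le C(x).$$
Every feasible $x$ is at most $K$ times an optimal one. So Theorem 2.4(a) applies with $G=C^*$, $\Delta=KC^*$ and accuracy $\varepsilon C^*$. The lengths of the rounds do not involve the unknown $C^*$. ■

Examples are the pooled power laws $C=\sum_j(\sum_ia_{ji}c_i)^{\theta_j}$, with $a_{ji}\ge0$ and $0<\theta_j\le1$. These are log-convex both in $t$ and in $\log x$, because each $c_i$ is. Suppose that the constraints, apart from the box, are upper bounds on nonnegative combinations of delays. Then Corollary 2.5 applies to $\log C$, and replaces $K$ by $\max\{2,\log K\}$ for $\varepsilon\le1$.

**Scaling.** Let $p\ne0$ be a homogeneous polynomial of degree $d\ge1$ with nonnegative coefficients, log-concave on the positive orthant. Then $F(u)=\frac1d\log p(e^u)$ belongs to $\mathcal F_n$. The equation $\nabla F(u)=\mu$ includes the following problems:

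- matrix scaling, for $p=\prod_j(Ax)_j$;
- radial isotropic position, for $p=\det\sum_ix_ia_ia_i^{\mathsf T}$;
- weighting the bases of a matroid to obtain prescribed marginals, where log-concavity is proved in [4].

For matrices, Humes's method under the constraint $\prod_ix_i^{\mu_i}\ge1$ is Sinkhorn's iteration, whose bound in terms of the radius $R$ below is $O(R/\varepsilon)$ [9]. Accelerated variants for matrices appear in [3] and [5]. High-accuracy methods based on Laplacian solvers appear in [3] and [6]. The next result uses only gradients and holds for the whole class.

**Corollary 4.2)** Let $F\in\mathcal F_n$, let $\mu$ be a probability vector, and let $0<\varepsilon\le1$. Suppose that $\nabla F(u^\circ)=\mu$ for some $u^\circ$ with $\|u^\circ\|_\infty\le R$, where $R\ge2$ is known. Then a point with $\|\nabla F(u)-\mu\|_1\le\varepsilon$ can be found with
$$O\Big(\big(R\log R+\sqrt{R/\varepsilon}\,\big)\log(R/\varepsilon)\Big)$$
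linearizations. Each subproblem is solved by coordinatewise clipping.

**Proof:** Take $U=[-2R,2R]^n$, $\sigma=\varepsilon/(5R)$ and $h(u)=-\langle\mu,u\rangle+\frac\sigma2\langle\mu,u^2\rangle$. Let $u^*$ minimize $P$, and put $g^*=g(u^*)$ and $\nu=\mu-\sigma\mu u^*-g^*$. By optimality, $\nu_i\ne0$ implies $u_i^*=2R\operatorname{sign}\nu_i$. Since $\langle g^*-\mu,u^*-u^\circ\rangle\ge0$,
$$R\|\nu\|_1\le\langle\nu,u^*-u^\circ\rangle\le\sigma\langle\mu,u^*(u^\circ-u^*)\rangle\le\sigma R^2/4 .$$
Thus $\|g^*-\mu\|_1\le2\sigma R+\sigma R/4<\varepsilon/2$.

For $u\in U$ we have the identity
$$P(u)-P(u^*)=B(u,u^*)+\frac\sigma2\langle\mu,(u-u^*)^2\rangle+\sum_i|\nu_i|\,|u_i-u_i^*| .$$
As $g^*\le2\mu+|\nu|$, Theorem 2.4(b) applies with $D=4R$ and $\kappa=4/\sigma+4R=O(R/\varepsilon)$. The error at $u=0$ is at most $4R$. Reduce it to $\varepsilon^2/16$. Then, by Cauchy–Schwarz and (RC),
$$\|g(u)-g^*\|_1\le2\|\sqrt{g(u)}-\sqrt{g^*}\|_2\le2\sqrt{B(u,u^*)}\le\varepsilon/2.\qquad ■$$

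**Largest eigenvalues.** Sherman [18] solves normalized games between a box and a simplex in about $1/\varepsilon$ steps. Jambulapati and Tian [14] replace the simplex by the set of density matrices. We can also replace the box by any convex set of matrices of bounded spectral diameter. For the problem below, standard smoothing [17] gives $O(\sqrt{n\log m}/\varepsilon)$ steps.

**Corollary 4.3)** Let $\Phi$ be a unital completely positive map from $n\times n$ to $m\times m$ matrices, $m\ge2$, and let $H$ be Hermitian. Let $V$ be a compact convex set of Hermitian matrices of spectral diameter at most 1. Let $q$ be convex on $V$ and 1-Lipschitz in the spectral norm. For $0<\varepsilon\le1/2$, the problem
$$\min_{v\in V}\ \lambda_{\max}(\Phi(v)-H)+q(v)$$
can be solved to accuracy $\varepsilon$ in $O(D\log^2D)$ steps, where $D=2\log m/\varepsilon$. Each step applies $\Phi$ and $\Phi^*$ once, computes a matrix exponential and a square root, and solves one subproblem of the form 2.1(ii).

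**Proof:** On $U=DV$, take $F(u)=\log\operatorname{tr}\exp(\Phi(u)-DH)$ and $h(u)=Dq(u/D)$. Let $\rho_u$ be this exponential normalized to trace 1. Then $g(u)=\Phi^*(\rho_u)$ is positive semidefinite with trace 1. Direct substitution gives $B(u,v)=\mathrm{KL}(\rho_v\|\rho_u)$, where $\mathrm{KL}(a\|b)=\operatorname{tr}a(\log a-\log b)$.

Lindblad's theorem [16] states that a completely positive trace-preserving map does not increase $\mathrm{KL}$. Hence $B(u,v)\ge\mathrm{KL}(g(v)\|g(u))$.

Let $a,b$ be density matrices with eigenvalues $a_i,b_j$, and let $\omega_{ij}$ be the squared moduli of the inner products of their eigenvectors. The matrix $(\omega_{ij})$ is doubly stochastic. Using $\log t\ge2(1-t^{-1/2})$,
$$\mathrm{KL}(a\|b)=\sum_{i,j}\omega_{ij}\Big(a_i\log\frac{a_i}{b_j}-a_i+b_j\Big)\ge\sum_{i,j}\omega_{ij}(\sqrt{a_i}-\sqrt{b_j})^2=\|\sqrt a-\sqrt b\|_2^2 .$$
So (RC) holds with $L=1$.

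Apply Theorem 2.4(a) with $G=1$, $\Delta=2D$ and accuracy $\log m$. The function $P(Dv)/D$ exceeds the original objective by an amount between $0$ and $(\log m)/D$. The final error is therefore at most $2(\log m)/D=\varepsilon$. ■

## 5. Conclusions

For the class $\mathcal F_n$, the dimension-free deterministic complexity is of order $D/\sqrt\varepsilon$ when $\varepsilon\le\min\{D/8,\log^{-4}D\}$. For all $\varepsilon\le D/8$ it is $D+D/\sqrt\varepsilon$, up to logarithms of $D$. This makes Humes's contention quantitative. Plain successive linearization may take order $D^2/\varepsilon$ steps, and convexity with sup-norm smoothness guarantees essentially nothing better. Using concavity and convexity together reduces that number to its square root, for small $\varepsilon$.

The bounds count linearizations. The subproblems are trivial on a box with separable quadratic $h$, but may be costly on other sets, in particular on sets of matrices.

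We have not determined the exact logarithmic factors, and the lower bound does not cover randomized methods. Nor does the method cover functions that are only geodesically convex on the positive definite cone, as in operator scaling, because Lemma 2.3 uses a linear structure on the variables.
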